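# Ranking Sensors for Human-Sensor Quickest Detection: Less Noisy Channels and Operator Monotone Decision Makers

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the human-sensor system of Snow, Krishnamurthy and Sadler, a sensor hands its posterior to a human, the human acts according to a quantum decision model, and a quickest detector sees only the action. We ask which of two sensors is better for this system. Without the human, a sensor is at least as good for all change rates and costs exactly when it Blackwell dominates its rival. With any informative quantum decision maker, we prove that the exact criterion is the strictly weaker less noisy order of Körner and Marton. We then determine which humans are never harmed, as sources for detection, by a less noisy sensor. With two actions, these are exactly the humans whose probability of one action is an operator monotone function of the posterior odds. Among analytic two-action responses, the ranking coincides with the less noisy order only for the quantum model's affine response, up to a fixed bias in the odds. Examples show that inserting the human can strictly reverse the ranking of two sensors.

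**Index Terms**—Quickest change detection, quantum decision making, Blackwell dominance, less noisy channels, operator monotone functions.

## I. Introduction

In this paper we compare sensors for a quickest detector that observes them only through a human. We work in the framework of Snow, Krishnamurthy and Sadler [1], where the human is the open quantum system of Martínez-Martínez and Sánchez-Burillo [2]. That paper fixes the sensor and uses Blackwell dominance to compare humans. Here the human is fixed and the sensor varies. This is the choice faced by a designer, who can replace the hardware but not its user.

The natural guess is that Blackwell's order [3] again decides the matter. It does not. The comparison is governed by the *less noisy* order, which was introduced for coding over broadcast channels [4].

*Remark.* Operators appear below for two unrelated reasons. They define the psychological model, and, in the proof of Theorem 3, their spectral measures supply test sensors.

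### A. Sensor Selection with a Human in the Loop

At each time the sensor combines a measurement with the detector's current belief and reports the posterior. The human responds with a random action, and the detector updates its belief.

The usual proof that a better sensor lowers the cost has the detector add noise to imitate the worse sensor. That proof is unavailable here. The human reacts to the posterior before the detector can add noise, and the detector's belief changes what the next action reveals.

### B. Context and Literature

*1) Detection from human decisions:* Bayesian quickest detection is due to Shiryaev [5]. When the observations are decisions of social learners, the value function can be nonconcave and the stopping set disconnected [6]. Concavity for the quantum model is asserted in [1], where it is deduced from continuity of the action likelihoods. Continuity alone does not imply concavity, so we prove the concavity we need.

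*2) Comparison of experiments:* Blackwell dominance is a standard sufficient condition for ordering the costs of partially observed control problems [7]. For sequential social learning by expected utility maximizers, Sato and Shimizu [8] obtain an order strictly *stronger* than Blackwell's. Ours is strictly weaker. Whitmeyer [9] characterizes the updating rules under which an agent's own payoff respects Blackwell's order. Li and Liu [10] rank directly observed experiments by Kullback–Leibler divergences when sampling costs are small, whereas our comparison covers all costs. Probability matching, which is central below, also has a distinguished role in naive social learning [11].

*3) The less noisy order:* This order has been characterized by concavity of a difference of mutual informations [12], by $\chi^2$-divergence [13], and by any nonlinear operator convex $f$-divergence [14, Theorem 3.1]. The last result is the closest precedent for our sufficiency proof, whose one-step inequality is of the same type. To our knowledge, the equivalence with a closed-loop detection problem and the converse results for decision makers are new.

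### C. Main Results and Outline

Sections II and III describe the human and the detector. Section IV contains the following results.

1. *Without a human, the ranking is Blackwell's order* (Theorem 1). This is the baseline.
2. *With a quantum decision maker, the ranking is the less noisy order* (Theorem 2). It is the same for all informative psychological parameters.
3. *A human respects the less noisy order exactly when the response is operator monotone* (Theorem 3). This covers all continuous two-action responses and ordered, nonredundant responses with more actions.
4. *The quantum response is essentially the only one that induces exactly this order* (Theorem 4), among analytic two-action responses.

Section V gives numerical examples. The proofs are in the Appendix.

## II. Model for Human Decision Making

### A. Response Curves

The state of nature is $x=1$ after the change and $x=2$ before it. A belief is identified with the probability it gives to state 1. A *human* is a continuous map $\Gamma$ from $[0,1]$ to distributions on $\{1,\dots,A\}$, where $A\ge2$. When told the belief $\eta$, the human takes action $a$ with probability $\Gamma_a(\eta)$. The *tails* of $\Gamma$ are $G_j=\sum_{a\ge j}\Gamma_a$.

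The human is *ordered* if
$$\Gamma_{a'}(\eta')\Gamma_a(\eta)\ge\Gamma_a(\eta')\Gamma_{a'}(\eta)\qquad(a<a',\ \eta<\eta').\tag{1}$$
An ordered human is *nonredundant* if the ratios $\Gamma_a(1)/\Gamma_a(0)\in[0,\infty]$ are defined and strictly increasing in $a$. When all probabilities are positive, this only excludes proportional actions, which can be merged without loss.

For $b>0$, let $s_b(\eta)=\eta/(\eta+b(1-\eta))$ be the belief obtained by dividing the odds by $b$. A *matcher with bias $b$* is a human of the form
$$\Gamma_a(\eta)=K_{1a}\,s_b(\eta)+K_{2a}\,(1-s_b(\eta)),\tag{2}$$
where $K$ is a stochastic matrix. Such a human samples a state from the biased belief and passes it through $K$. The matcher is *informative* if the two rows of $K$ differ.

### B. The Lindbladian Decision Maker

We recall the model of [1], [2]. Fix positive utilities $u(a|x)$ and parameters $\alpha\in(0,1]$, $\lambda\ge0$, $\phi\in(0,1)$. Put $S(a|x)=u(a|x)^\lambda/\sum_{a'}u(a'|x)^\lambda$ and $(\eta_1,\eta_2)=(\eta,1-\eta)$.

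The psychological state $\varrho$ is a density operator on the space with basis $|x,a\rangle$. It evolves by
$$\dot\varrho=-i(1-\alpha)[H,\varrho]+\alpha\sum_{m,n}\gamma_{mn}\Big(L_{mn}\varrho L_{mn}^\dagger-\tfrac12\{L_{mn}^\dagger L_{mn},\varrho\}\Big).\tag{3}$$
Here $L_{mn}=|m\rangle\langle n|$ and $H=I_2\otimes J$, where $J$ is the $A\times A$ matrix of ones. The rate from $n=(x,a)$ to $m=(x',a')$ is
$$\gamma_{mn}=(1-\phi)\,\mathbb 1\{x'=x\}\,S(a'|x)+\phi\,\eta_{x'}\,\mathbb 1\{a'=a\}.$$
The action is drawn from the steady state: $\Gamma_a(\eta)=\sum_x\langle x,a|\varrho|x,a\rangle$. We use only the following elementary property of this model.

**Lemma 1.** *The Lindbladian decision maker is a matcher with bias $1$ and*
$$K_{xa}=wS(a|x)+\frac{1-w}{A},\qquad w=\frac{(1-\zeta)(1-\phi)}{1-(1-\zeta)\phi},\qquad \zeta=\frac{2A(1-\alpha)^2}{\alpha^2+A^2(1-\alpha)^2}.\tag{4}$$
*It is informative exactly when $S(\cdot|1)\ne S(\cdot|2)$.*

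*Proof.* See Appendix A.

Thus, at fixed parameters, the steady state obeys the law of total probability. For the Prisoner's Dilemma parameters of [1], formula (4) gives defection probabilities $0.91$ and $0.84$ as $\phi\to0$. These are the two reference levels in Fig. 3 of [1], which indicates that the violation displayed there compares different values of $\phi$.

### C. Löwner Responses

A function $F$ on $[0,\infty)$ is *operator monotone* if $F(X)\le F(Y)$ for all Hermitian matrices $0\le X\le Y$ of every size. Löwner's theorem [15, Chapter V] states that a continuous $F$ is operator monotone if and only if
$$F(z)=c+c'z+\int_{(0,\infty)}\frac{z}{z+b}\,\nu(db),$$
where $c'\ge0$ and $\nu$ is a positive measure with $\int(1+b)^{-1}\nu(db)<\infty$.

We call a continuous $G:[0,1]\to[0,1]$ a *Löwner response* if it is operator monotone as a function of the odds $z=\eta/(1-\eta)$. Boundedness forces $c'=0$ and $\nu$ finite. So the Löwner responses are exactly those of the form
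$$G(\eta)=c+\int_{(0,\infty)}s_b(\eta)\,\nu(db).\tag{5}$$
In behavioral terms, they describe probability matching with a random bias and lapses.

## III. Quickest Change Detection with a Given Sensor

### A. Change Detection Protocol

State 1 is absorbing. State 2 persists at each step with probability $p\in(0,1)$, and $\tau^0$ is the first time in state 1. A *sensor* $B$ is a pair of observation distributions $(B_{1y})$ and $(B_{2y})$. For continuous alphabets, sums over $y$ are read as integrals.

Given the public belief $\pi$, one step of the protocol of [1] runs as follows.

1. The predicted belief is $q=1-p+p\pi$.
2. The sensor observes $y$ and reports $\eta=qB_{1y}/(qB_{1y}+(1-q)B_{2y})$.
3. The human draws an action $a$ from $\Gamma(\eta)$.
4. The detector sees $a$, updates the public belief to $T_B(q,a)$, and either stops or continues.

Write $\mathbb E_q$ for expectation over $\eta$ when the predicted belief is $q$. The probability of action $a$ and the updated belief are
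$$\sigma_B(q,a)=\mathbb E_q[\Gamma_a(\eta)],\qquad T_B(q,a)=\frac{\mathbb E_q[\eta\,\Gamma_a(\eta)]}{\sigma_B(q,a)}.\tag{6}$$
Actions of probability zero are ignored.

### B. Optimal Cost

For $d,f>0$, a finite stopping time $\tau\ge0$ costs
$$\mathcal J(\tau)=d\,\mathbb E(\tau-\tau^0)^++f\,\mathbb P(\tau<\tau^0).\tag{7}$$
Let $V_B(\pi)$ be the infimum of this cost from the initial belief $\pi$. Let $V_B^k(\pi)$ be the infimum over $\tau\le k$. Then $V_B^0(\pi)=f(1-\pi)$ and
$$V_B^{k+1}(\pi)=\min\Big\{f(1-\pi),\ d\pi+\sum_a\sigma_B(q,a)\,V^k_B(T_B(q,a))\Big\}.\tag{8}$$
We write $\underline V_B$ for the optimal cost of the classical detector, which observes $y$ directly.

### C. Three Orders on Sensors

- *Blackwell order.* $B\succeq_{\rm Bl}B'$ if $B'$ is obtained by passing the output of $B$ through a channel.
- *Less noisy order.* $B\succeq_{\rm ln}B'$ if $I(U;Y)\ge I(U;Y')$ for every Markov chain $U\to X\to(Y,Y')$, where $Y$ and $Y'$ are the two outputs.
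- *Detection order of a human.* $B\succeq_\Gamma B'$ if $V_B(0)\le V_{B'}(0)$ for all $p,f,d$.

The first order implies the second, but not conversely. To test the second, define
$$\psi_B(q)=\sum_y\frac{B_{1y}B_{2y}}{qB_{1y}+(1-q)B_{2y}},\qquad 0<q<1.\tag{9}$$
The minimum mean square error in estimating $\mathbb 1\{x=1\}$ from $y$ under the prior $q$ is $q(1-q)\psi_B(q)$. The next lemma is the binary case of known criteria [12], [13].

**Lemma 2.** *$B\succeq_{\rm ln}B'$ if and only if $\psi_B\le\psi_{B'}$ on $(0,1)$.*

*Proof.* Let $I_B(q)$ be the mutual information between state and output, in nats. Then $I(U;Y)=I_B(q)-\mathbb E\,I_B(q_U)$, where $q_U=\mathbb P(X=1|U)$. So $B\succeq_{\rm ln}B'$ exactly when $I_B-I_{B'}$ is concave. Direct computation gives
$$I_B''(q)=-\sum_y\frac{(B_{1y}-B_{2y})^2}{qB_{1y}+(1-q)B_{2y}}=\frac{\psi_B(q)-1}{q(1-q)}.\qquad∎$$

## IV. Characterizing the Ranking of Sensors

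### A. The Ranking Without a Human

**Theorem 1.** *$\underline V_B(0)\le\underline V_{B'}(0)$ for all $p,f,d$ if and only if $B\succeq_{\rm Bl}B'$.*

*Proof.* See Appendix B.

Sufficiency is standard [7]. Necessity shows that restricting attention to quickest detection does not by itself weaken Blackwell's order. Any weakening is therefore caused by the human.

### B. The Ranking with a Quantum Decision Maker

**Theorem 2.** *Fix an informative Lindbladian decision maker or, more generally, any informative matcher. For any two sensors the following are equivalent:*

1. *$B\succeq_\Gamma B'$.*
2. *$B\succeq_{\rm ln}B'$.*
3. *$V_B(\pi)\le V_{B'}(\pi)$ for all $\pi,p,f,d$.*

*Proof.* See Appendix D.

The designer can thus rank sensors by comparing the curves (9), without knowing the utilities, the parameters $(\alpha,\lambda,\phi)$ or the number of actions. If the curves cross, each sensor is strictly better for some change rate and costs.

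The theorem also characterizes the less noisy order on larger input alphabets.

**Corollary 1.** *Let $W,W'$ be channels with a common finite input alphabet, and fix an informative Lindbladian decision maker. Then $W$ is less noisy than $W'$ if and only if $(P_1W,P_2W)\succeq_\Gamma(P_1W',P_2W')$ for all post-change and pre-change input distributions $P_1,P_2$.*

*Proof.* By [4] (see [13, Proposition 1]), $W$ is less noisy than $W'$ exactly when $D(PW\|QW)\ge D(PW'\|QW')$ for all input distributions $P,Q$. Applied to mixtures of $P_1$ and $P_2$, this shows that $W$ is less noisy than $W'$ exactly when every pair of induced sensors is so ordered. Now apply Theorem 2. ∎

### C. Decision Makers That Respect the Less Noisy Order

We say that a human *respects* the less noisy order if $B\succeq_{\rm ln}B'$ implies $B\succeq_\Gamma B'$.

**Theorem 3.**

1. *A two-action human respects the less noisy order if and only if $\Gamma_1$ or $\Gamma_2$ is a Löwner response.*
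2. *An ordered, nonredundant human respects the less noisy order if and only if every tail $G_j$ is a Löwner response.*

*In either case, for such a human $B\succeq_{\rm ln}B'$ implies $V_B(\pi)\le V_{B'}(\pi)$ for every $\pi$.*

*Proof.* See Appendix E.

The human is assumed only to be continuous. Respecting the order nevertheless forces the response to be analytic on $(0,1)$ and of the form (5). Familiar models fall on both sides of this condition.

**Corollary 2.**

1. *Probability matching after the probability weighting of [16], $\Gamma_2=\eta^\beta/(\eta^\beta+b(1-\eta)^\beta)$ with $\beta,b>0$, respects the less noisy order exactly when $\beta\le1$.*
2. *Logit choice on expected utility, $\Gamma_2=1/(1+e^{-\beta(\eta-\eta_0)})$, does not respect it for any $\beta>0$.*
3. *A panel of $N\ge2$ identical, informative, two-action Lindbladian decision makers, who read the same report and act independently, does not respect it.*

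*Proof.* See Appendix G.

### D. Uniqueness of the Matching Response

A human who respects the less noisy order may also rank pairs of sensors that this order leaves incomparable. The next result says when there are no such pairs.

**Theorem 4.** *Suppose $A=2$ and $\Gamma$ is real analytic on the closed interval $[0,1]$. Then $\succeq_\Gamma$ coincides with $\succeq_{\rm ln}$ if and only if the human is an informative matcher.*

*Proof.* See Appendix F.

## V. Numerical Examples

The sensor used in [1] is
$$B^\circ=\begin{bmatrix}0.6&0.25&0.15\\0.15&0.25&0.6\end{bmatrix},\qquad 1-\psi_{B^\circ}(q)=\frac{0.27(1-s^2)}{1-0.36s^2},\quad s=2q-1.$$
Let $E_\kappa$ be the erasure sensor, which reveals the state with probability $\kappa$ and otherwise returns a blank. It has $\psi\equiv1-\kappa$.

By Theorem 2, with any informative Lindbladian human, $E_\kappa\succeq_\Gamma B^\circ$ exactly when $\kappa\ge0.27$. This number is the strong data processing constant of $B^\circ$ [17, Proposition 15]. Blackwell dominance would require $\kappa\ge0.45$, the total variation distance between the rows.

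### A. The Human Strictly Reverses a Ranking

Take $p=0.05$, $f=20$ and $d=1$, so that $\pi^*=0.95$ in Lemma 3 of the Appendix. Under $B^\circ$, an observation or action multiplies the predicted odds by at least $1/4$. The public odds are therefore at least $4.75$ at time 1 and at least $28.5$ at all later times. Since $28.5$ exceeds the odds $19$ of $\pi^*$, stopping by time 2 is optimal, and (11) gives the exact cost.

For a Lindbladian human, (13) shows that the likelihoods of the first action satisfy
$$R_1(a)-R_2(a)=(K_{1a}-K_{2a})(1-\psi_B(0.95)).$$
Let $\Delta_K>0$ be the total variation distance between the rows of $K$. Lemma 3 then gives the following optimal costs from $\pi=0$.

| Sensor | Classical detector | With the human |
|---|---|---|
| $B^\circ$ | $0.5725$ | $\approx1-0.0688\,\Delta_K$ |
| $E_{0.3}$ | $\ge0.665$ | $\le1-0.285\,\Delta_K$ |

The classical detector strictly prefers $B^\circ$. At the same costs, the human-sensor system strictly prefers $E_{0.3}$, for every informative Lindbladian human.

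### B. The Rankings Disagree at Every Change Rate

Let $B^\dagger$ have rows $(0.18,0.8,0.02)$ and $(0.02,0.8,0.18)$. Then
$$1-\psi_{B^\dagger}=\frac{0.128(1-s^2)}{1-0.64s^2}\le1-\psi_{B^\circ}.$$
So $B^\dagger$ is never better than $B^\circ$ when used through a Lindbladian human.

Now remove the human, fix any $p$, and take $f/d=1/(4p)$. The odds of $\pi^*$ are $(1-p)/(4p)$. Under $B^\circ$ the odds stay at or above this level from time 1 on, so (10) gives the cost $fp$. Under $B^\dagger$ the first observation can produce the odds $(1-p)/(9p)$, so the cost is strictly smaller.

## VI. Conclusion

Placing a quantum decision maker between a sensor and a quickest detector changes the exact criterion for a better sensor from Blackwell dominance to the less noisy order. The cause is that the steady state performs probability matching. More generally, the humans who respect the less noisy order are described by Löwner's operator monotone functions.

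Our results concern two states of nature. We have not classified unordered humans with three or more actions, and Theorem 4 does not cover nonanalytic responses. It would also be useful to identify the order induced by a panel of $N$ humans.

## Appendix: Proofs

### A. Proof of Lemma 1

Let $\varrho$ be stationary, with diagonal entries $v(x,a)$. A dot in place of an argument denotes summation over it. The rates out of each basis state sum to one. Hence the sum in (3) equals $D-\varrho$, where $D$ is diagonal with entries
$$D(x,a)=(1-\phi)S(a|x)\,v(x,\cdot)+\phi\,\eta_x\,v(\cdot,a).$$
Stationarity reads $\alpha\varrho+i(1-\alpha)[H,\varrho]=\alpha D$. Its unique solution for given $D$ is
$$\varrho=\int_0^\infty\alpha e^{-\alpha\theta}\,U_\theta DU_\theta^\dagger\,d\theta,\qquad U_\theta=e^{-i(1-\alpha)\theta H}.$$

Put $\omega=(1-\alpha)A$. Since $J^2=AJ$, each block of $U_\theta$ is $I+(e^{-i\omega\theta}-1)J/A$. Its off-diagonal entries have squared modulus $(2-2\cos\omega\theta)/A^2$. The average of this against $\alpha e^{-\alpha\theta}d\theta$ is $\zeta/A$. Therefore
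$$v(x,a)=(1-\zeta)D(x,a)+\frac\zeta A\,D(x,\cdot).$$
Summing over $a$ and using $\phi>0$ gives $v(x,\cdot)=\eta_x$. Summing over $x$ then gives
$$\Gamma_a=(1-\zeta)\Big[(1-\phi)\sum_x\eta_xS(a|x)+\phi\,\Gamma_a\Big]+\frac\zeta A.$$
Solving for $\Gamma_a$ yields (4). Finally, $\zeta<2/A\le1$, so $w>0$. ∎

### B. Cost Identities and Proof of Theorem 1

**Lemma 3.** *The following hold with or without the human. Here $\pi_n$ is the detector's belief at time $n$.*

1. *With $\pi^*=f(1-p)/(d+f(1-p))$,*
$$\mathcal J(\tau)=f(1-\pi_0)+\big(d+f(1-p)\big)\,\mathbb E\sum_{n<\tau}(\pi_n-\pi^*).\tag{10}$$
2. *$0\le V^k-V\le fp^k$.*
3. *Let $\pi_0=0$, $d=1$ and $f=t/p$. Let $R_x$ be the distribution of the detector's first observation given $x_1=x$. Then*
$$V^2(0)=t-(1-p)\sum_a\big(tR_2(a)-R_1(a)\big)^+,\qquad 0\le V^2(0)-V(0)\le tp.\tag{11}$$

*Proof.* Part 1 follows from the identities
$$\mathbb E(\tau-\tau^0)^+=\mathbb E\sum_{n<\tau}\pi_n,\qquad \mathbb P(\tau<\tau^0)=1-\pi_0-(1-p)\,\mathbb E\sum_{n<\tau}(1-\pi_n).$$

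For part 2, replace $\tau$ by $\min(\tau,k)$. The delay does not increase, and the false alarm probability increases by at most $\mathbb P(\tau^0>k)\le p^k$.

For part 3, (10) shows that one should continue at time 0, and should continue at time 1 exactly when $\pi_1<\pi^*$. The resulting cost is $fp-\mathbb E\big(f(1-p)(1-\pi_1)-\pi_1\big)^+$, which is the expression in (11). The bound is part 2 with $k=2$. ∎

*Proof of Theorem 1.* If $B\succeq_{\rm Bl}B'$, a detector using $B$ can simulate $B'$, and randomization does not lower the optimal cost.

Conversely, assume the cost inequality, and let $p\to0$ in (11) with $t$ fixed. This gives
$$\sum_y(tB_{2y}-B_{1y})^+\ge\sum_y(tB'_{2y}-B'_{1y})^+\qquad\text{for all }t>0.$$
These inequalities say that $B$ is at least as good as $B'$ in every two-decision problem. For two states, this is equivalent to $B\succeq_{\rm Bl}B'$ [3]. ∎

### C. A Comparison Lemma

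For $b>0$, define
$$e_B(q,b)=\sum_y\frac{qB_{1y}\,(1-q)B_{2y}}{qB_{1y}+b(1-q)B_{2y}}=\frac{q(1-q)}{q+b(1-q)}\,\psi_B(s_b(q)),\tag{12}$$
with $e_B(1,b)=0$. The map $(u,v)\mapsto uv/(u+bv)$ is concave on $[0,\infty)^2$, so $e_B(q,b)$ is concave in $q$. Substituting the formula for $\eta$ gives
$$\mathbb E_q[(1-\eta)s_b(\eta)]=e_B(q,b),\qquad\mathbb E_q[\eta\,s_b(\eta)]=q-b\,e_B(q,b).\tag{13}$$

**Lemma 4.** *Suppose the human is ordered and each tail has the form (5), say $G_j=c_j+\int s_b\,\nu_j(db)$. Suppose that, for all $j$, $q\in(0,1)$ and $t\in[0,1]$,*
$$\int\big(t+(1-t)b\big)\big(e_{B'}(q,b)-e_B(q,b)\big)\,\nu_j(db)\ge0.\tag{14}$$
*Then $V_B\le V_{B'}$ for all $\pi,p,f,d$. In particular, this holds when $B\succeq_{\rm ln}B'$.*

*Proof.* *Step 1: the updated belief increases with the action.* Let $\eta,\eta'$ be independent copies of the report, and let $a<a'$. By (6),
$$\sigma_B(q,a)\sigma_B(q,a')\big(T_B(q,a')-T_B(q,a)\big)=\tfrac12\,\mathbb E_q\Big[(\eta'-\eta)\big(\Gamma_{a'}(\eta')\Gamma_a(\eta)-\Gamma_a(\eta')\Gamma_{a'}(\eta)\big)\Big].$$
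The right side is nonnegative by (1).

*Step 2: hinge functions.* For $t\in[0,1]$, put
$$\Phi_B(q,t)=\sum_a\sigma_B(q,a)\big(T_B(q,a)-t\big)^+.$$
By Step 1, the positive terms form a tail. Hence $\Phi_B(q,t)$ is the maximum of $0$ and the quantities $\mathbb E_q[(\eta-t)G_j(\eta)]$, $1\le j\le A$. By (13),
$$\mathbb E_q[(\eta-t)G_j(\eta)]=c_j(q-t)+\int\Big[(1-t)q-\big(t+(1-t)b\big)e_B(q,b)\Big]\nu_j(db).$$
Each of these is convex in $q$. So $\Phi_B(\cdot,t)$ is convex, as is $\Phi_{B'}(\cdot,t)$. Moreover, (14) gives $\Phi_B\ge\Phi_{B'}$.

*Step 3: concave functions.* For a concave $F$ on $[0,1]$, put
$$\mathcal P_BF(q)=\sum_a\sigma_B(q,a)F(T_B(q,a)).$$
We claim that $\mathcal P_BF$ and $\mathcal P_{B'}F$ are concave and that $\mathcal P_BF\le\mathcal P_{B'}F$.

Each inequality to be checked involves only finitely many values of $F$. We may therefore replace $F$ by a piecewise linear interpolant
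$$F(\pi)=\ell_0+\ell_1\pi-\sum_iw_i(\pi-t_i)^+,\qquad w_i\ge0.$$
For this function, $\mathcal P_BF(q)=\ell_0+\ell_1q-\sum_iw_i\Phi_B(q,t_i)$. The claim now follows from Step 2.

*Step 4: value iteration.* The predicted belief $q$ is affine in $\pi$. So (8) and Step 3 show by induction that every $V^k_{B'}$ is concave. If $V_B^k\le V^k_{B'}$, then
$$\mathcal P_BV_B^k\le\mathcal P_BV_{B'}^k\le\mathcal P_{B'}V_{B'}^k,$$
and hence $V_B^{k+1}\le V^{k+1}_{B'}$. Let $k\to\infty$, using Lemma 3.

Finally, if $B\succeq_{\rm ln}B'$, then Lemma 2 and (12) give $e_B\le e_{B'}$, which implies (14). ∎

### D. Proof of Theorem 2

Discard actions that never occur, and label the rest so that $K_{1a}/K_{2a}\in[0,\infty]$ is nondecreasing. Then (1) holds, because the difference of its two sides is
$$(s_b(\eta')-s_b(\eta))(K_{1a'}K_{2a}-K_{1a}K_{2a'}).$$
The differences $K_{1a}-K_{2a}$ sum to zero and change sign once, from negative to positive. So each tail is a constant plus a nonnegative multiple of $s_b$. Lemma 4 therefore shows that statement 2 implies statement 3. Clearly statement 3 implies statement 1.

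It remains to show that statement 1 fails when statement 2 does. Since the matcher is informative, $\Delta=K_{21}-K_{11}>0$. For $0<q<1$, put
$$\epsilon_B(q)=\frac{e_B(q,b)}{1-q}=\sum_yB_{2y}\,\frac{qB_{1y}}{qB_{1y}+b(1-q)B_{2y}}.$$
This is nondecreasing in $q$ and less than $1$. By (13), action 1 occurs jointly with state 1 with probability $K_{11}q+\Delta b\,e_B(q,b)$. It occurs jointly with state 2 with probability $K_{21}(1-q)-\Delta e_B(q,b)>0$. Thus
$$\frac{T_B(q,1)}{1-T_B(q,1)}=\frac{K_{11}\,q/(1-q)+\Delta b\,\epsilon_B(q)}{K_{21}-\Delta\,\epsilon_B(q)}.\tag{15}$$
The right side is nondecreasing in $q$ and strictly increasing in $\epsilon_B(q)$.

If statement 2 fails, then $\psi_B(q_0)>\psi_{B'}(q_0)$ for some $q_0\in(0,1)$. Choose $p$ so that $s_b(1-p)=q_0$. By (12) and (15),
$$0\le T_{B'}(1-p,1)<T_B(1-p,1)<1.$$
Choose $f/d$ so that $\pi^*=T_B(1-p,1)$.

Every predicted belief is at least $1-p$, and action 1 gives the lowest updated belief. So under $B$ we have $\pi_n\ge\pi^*$ for all $n\ge1$. By (10), it is optimal to stop at time 1, and $V_B(0)=fp$.

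Under $B'$, stop at time 2 if the first action is 1, and at time 1 otherwise. By (10), this rule costs
$$fp-\big(d+f(1-p)\big)\,\sigma_{B'}(1-p,1)\,\big(\pi^*-T_{B'}(1-p,1)\big)<fp.$$
Hence $V_{B'}(0)<V_B(0)$. ∎

### E. Proof of Theorem 3

*Sufficiency.* This is Lemma 4. For two actions, label them so that $\Gamma_2$ is a Löwner response. It is then nondecreasing, so (1) holds.

*Necessity.* Assume that the human respects the less noisy order. Write $g_a(z)=\Gamma_a(z/(1+z))$ for $z\in[0,\infty]$, and put $\hat G_j=\sum_{a\ge j}g_a$. For finitely supported probability measures on $[0,\infty)$, write $\mu\preceq\mu'$ if
$$\int\frac z{z+b}\,\mu(dz)\le\int\frac z{z+b}\,\mu'(dz)\qquad\text{for all }b>0.\tag{16}$$

*Step 1: test sensors.* Put $r=(1-p)/p$, with $p$ so small that $r$ exceeds the means of $\mu$ and $\mu'$. Define a sensor $B^\mu$ whose outputs are the atoms $z$ of $\mu$ and one extra symbol $*$:
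$$B^\mu_{2z}=\mu(\{z\}),\qquad B^\mu_{1z}=\frac zr\,\mu(\{z\}),\qquad B^\mu_{2*}=0,\qquad B^\mu_{1*}=1-\frac1r\int z\,\mu(dz).$$
Then
$$\psi_{B^\mu}(q)=\frac1q\int\frac{z}{z+r(1-q)/q}\,\mu(dz).$$
So $\mu\preceq\mu'$ implies $B^\mu\succeq_{\rm ln}B^{\mu'}$, and hence $V_{B^\mu}(0)\le V_{B^{\mu'}}(0)$.

Starting from $\pi_0=0$, the predicted odds at time 1 are $r$. Output $z$ then gives posterior odds $z$, and output $*$ gives infinite odds. Thus $R_2(a)=\int g_a\,d\mu$, while $R_1(a)\to g_a(\infty)$ as $p\to0$. Letting $p\to0$ in (11) shows that, whenever $\mu\preceq\mu'$ and $t>0$,
$$\sum_a\Big(t\int g_a\,d\mu-g_a(\infty)\Big)^+\ge\sum_a\Big(t\int g_a\,d\mu'-g_a(\infty)\Big)^+.\tag{17}$$

*Step 2: isolating one tail.* Fix $j\ge2$. We need $z_0<\infty$ and $t>0$ such that
$$t\,g_a(z_0)>g_a(\infty)\quad(a<j),\qquad t\,g_a(z_0)<g_a(\infty)\quad(a\ge j).\tag{18}$$
For an ordered, nonredundant human, take $z_0=0$ and take $t$ strictly between the ratios $\Gamma_a(1)/\Gamma_a(0)$ for $a=j-1$ and $a=j$. For a two-action human, a constant response is already Löwner. Otherwise some finite $z_0$ has $g_2(z_0)\ne g_2(\infty)$. Relabel the actions so that $g_2(z_0)<g_2(\infty)$, and take $t=1$.

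If $\mu\preceq\mu'$, then
$$(1-\varepsilon)\delta_{z_0}+\varepsilon\mu\ \preceq\ (1-\varepsilon)\delta_{z_0}+\varepsilon\mu'.$$
Apply (17) to this pair. For small $\varepsilon>0$, (18) shows that exactly the terms with $a<j$ are positive on both sides. Cancelling the common terms gives
$$\mu\preceq\mu'\quad\Longrightarrow\quad\int\hat G_j\,d\mu\le\int\hat G_j\,d\mu'.\tag{19}$$

*Step 3: matrices.* Let $0\le X\le Y$ be Hermitian matrices, and let $\xi$ be a unit vector. Let $\mu$ and $\mu'$ be the spectral measures of $X$ and $Y$ in the state $\xi$. Inversion reverses the order of positive definite matrices, so
$$I-b(X+bI)^{-1}\le I-b(Y+bI)^{-1}\qquad(b>0).$$
Evaluating both sides in the state $\xi$ gives (16). By (19),
$$\langle\xi,\hat G_j(X)\xi\rangle\le\langle\xi,\hat G_j(Y)\xi\rangle.$$
Since $\xi$, $X$ and $Y$ were arbitrary, $\hat G_j$ is operator monotone. ∎

### F. Proof of Theorem 4

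Sufficiency is Theorem 2. Conversely, suppose the two orders coincide. The response is not constant, since otherwise all sensors would tie. By Theorem 3 we may label the actions so that $\Gamma_2$ has the form (5), with $\nu\ne0$.

The function $g_2(z)=c+\int z(z+b)^{-1}\nu(db)$ is holomorphic off $(-\infty,0]$. Since $\Gamma_2$ is analytic at both endpoints, $g_2$ extends holomorphically to neighborhoods of $0$ and $\infty$, with real values on the real axis. The Stieltjes inversion formula recovers $b\,\nu(db)$ from the imaginary part of $g_2$ just above the negative axis. Hence $\nu$ is supported in $[1/\Lambda,\Lambda]$ for some $\Lambda>1$.

If $\nu$ is a single atom, the human is an informative matcher. Suppose it is not. Let $B'$ be the binary symmetric channel with crossover probability $1/4$. Then
$$\psi_{B'}(q)=\frac{3}{4-(2q-1)^2}=\frac34+h(q),$$
where $h$ is continuous and nonnegative on $[0,1]$ and vanishes only at $1/2$. For each $q$, at most one $b$ satisfies $s_b(q)=1/2$. By compactness,
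$$h_0=\min_{q\in[0,1]}\int h(s_b(q))\,\nu(db)>0.$$

Let $B=E_{1/4-\delta}$ with $0<\delta<1/4$, so that $\psi_B\equiv3/4+\delta$. Then $\psi_B(1/2)>\psi_{B'}(1/2)$, so $B$ is not less noisy than $B'$. On the other hand, by (12), the integral in (14) for $j=2$ equals
$$q(1-q)\int\frac{t+(1-t)b}{q+b(1-q)}\,\big(h(s_b(q))-\delta\big)\,\nu(db).$$
The fraction lies in $[\Lambda^{-2},\Lambda^2]$. So this expression is at least
$$q(1-q)\big(\Lambda^{-2}h_0-\Lambda^2\delta\,\nu((0,\infty))\big),$$
which is nonnegative for small $\delta$, uniformly in $q$ and $t$. For $j=1$, condition (14) is trivial. Lemma 4 gives $B\succeq_\Gamma B'$, a contradiction. ∎

### G. Proof of Corollary 2

We use the classical Schwarzian test for operator monotonicity [18]. Put
$$\mathcal SF=\frac{F'''}{F'}-\frac32\Big(\frac{F''}{F'}\Big)^2.$$
For a nonconstant $F(z)=c+\int z(z+b)^{-1}\nu(db)$, let $M_k=\int b(z+b)^{-k}\nu(db)$. The Cauchy–Schwarz inequality gives
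$$\mathcal SF=\frac{6(M_2M_4-M_3^2)}{M_2^2}\ge0.$$
The sign of $\mathcal S$ is unchanged by composition with a linear fractional map on either side. Also,
$$\mathcal S(z^\beta)=\frac{1-\beta^2}{2z^2},\qquad \mathcal S(e^{\beta z})=-\frac{\beta^2}{2}.$$

In parts 1 and 2, $\Gamma_1$ is strictly decreasing, so only $\Gamma_2$ could be a Löwner response. The two formulas exclude $\beta>1$ in part 1 and every $\beta>0$ in part 2. For $\beta\le1$, the function $z^\beta$ is operator monotone [15], and so is its composition with $z/(z+b)$.

For part 3, Lemma 1 lets us label the actions so that each member chooses action 2 with a probability $g(\eta)\in(0,1)$ that is affine and strictly increasing. The number of members choosing action 2 is a sufficient statistic. Its binomial distribution defines an ordered, nonredundant human with top tail $g^N$. Since $g$ is linear fractional in the odds and $N\ge2$, we have $\mathcal S(g^N)<0$. Theorem 3 completes the proof. ∎
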